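\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ZZ{\mathbb{Z}}
\def\I{\mathcal{I}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}

\title{Joint identifiability of ancestral sequence, phylogeny and all mutation parameters under the TKF91 and long indel models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which parameters of a model with insertions and deletions (indels) are determined by the distribution of the unaligned leaf sequences. For the binary TKF91 model, Xue, Legried and Fan identified the phylogeny, the rates and the ancestral sequence, assuming known letter frequencies. We remove this assumption, over any finite alphabet, by an explicit formula. We then prove joint identifiability for the long indel model, in which overlapping blocks of sites are inserted and deleted. Under a tail condition on the block lengths, and on every binary tree with at least five leaves, the leaf distribution determines the rooted metric tree, the insertion and deletion rates of every block length, an arbitrary reversible substitution matrix and the ancestral sequence, up to the unit of time. Some condition on the tree is necessary: with long deletions, identifiability fails on star trees.
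\end{abstract}

\section{Introduction}

Statistical phylogenetics describes related molecular sequences as the output of a Markov process running down a rooted tree. The unknowns are the tree, the sequence at its root and the rates of the process. None of them can be estimated consistently unless it is identifiable, that is, determined by the distribution of the data.

When substitution is the only type of mutation, this question is well understood. Chang \cite{Chang} showed under mild conditions that the distributions at triples of leaves determine the general Markov model, and Allman, Rhodes and Sullivant \cite{ARS} obtained identifiability from letter counts.

With indels, one no longer knows which sites of two sequences are homologous. The basic model, TKF91 \cite{TKF}, inserts and deletes one site at a time. Thatte \cite{Thatte} identified the tree in this model when the root is stationary. Fan and Roch \cite{FR20} identified the root sequence when the rates are known. Xue, Legried and Fan \cite{XLF} identified the tree, the root sequence and the rates together, for two letters with known frequencies and unequal insertion and deletion rates.

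Real indels often involve many sites. In the long indel model of Mikl\'os, Lunter and Holmes \cite{MLH}, blocks of $k$ sites are inserted at rate $\lambda_k$ and deleted at rate $\mu_k$, so the parameter is infinite-dimensional. One deletion can remove descendants of several ancestral sites. The branching property behind the TKF91 results is therefore lost, and no closed form is known for the transition probabilities \cite{Holmes}. The extension to long indels was proposed in \cite[Section 5]{Thatte} and again in \cite[Section 1]{XLF}.

This paper strengthens the main theorem of \cite{XLF} in two steps. For TKF91 we show that no numerical parameter has to be known in advance, which solves a problem posed in the appendix of \cite{XLF}. We then prove joint identifiability under long indels, with no parametric form imposed on $(\lambda_k)$ or $(\mu_k)$.

The second proof never computes a transition probability. It only asks which exponential moments of the leaf data are finite. For the lengths at three leaves, the answer is a region whose boundary encodes the flow of a one-dimensional differential equation, up to an unknown constant factor. The letter counts fix this factor, because the distance between two homologous sites is an integer. The flow then determines all the indel rates.

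\bigskip
{\bf Organization.} Section~\ref{S:defs} describes the models. Section~\ref{S:results} states the main theorem and its components, which are proved in Section~\ref{S:proofs}. Four lemmas about a single edge are proved in the Appendix.

\section{Basic definitions}\label{S:defs}

Let $\A$ be a finite alphabet with at least two letters. The state space consists of all finite sequences over $\A$, including the empty one.

\begin{definition}[Long indel process]\label{D:long}
The parameters are nonnegative rates $(\lambda_k)_{k\ge1}$ and $(\mu_k)_{k\ge1}$, a strictly positive probability vector $\pi$ on $\A$, and a rate matrix $Q$ that is reversible with respect to $\pi$. A sequence of length $n$ undergoes the following independent events.
\begin{itemize}
\item (Substitution) The letter at each site evolves with rate matrix $Q$.
\item (Interior insertion) Between any two adjacent sites, a block of $k$ new sites appears at rate $\lambda_k$.
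\item (Interior deletion) Each block of $k$ consecutive sites that contains neither the first nor the last site is removed at rate $\mu_k$.
\item (End events) A block is added at an end or to the empty sequence, or a prefix or suffix (possibly the whole sequence) is removed. The rates depend only on $n$, the side and the size of the block.
\end{itemize}
New sites receive independent letters with law $\pi$.
\end{definition}

Conventions for the ends vary. An \emph{end rule} prescribes the end rates as a function of $(\lambda_k,\mu_k)_{k\geq 1}$ that is homogeneous of degree one. We fix an arbitrary end rule. Put
\begin{equation}\label{E:psi}
\psi(\theta)=\sum_{k\ge1}\lambda_k(e^{k\theta}-1)+\sum_{k\ge1}\mu_k(e^{-k\theta}-1),
\qquad \bar\theta=\sup\{\theta\geq 0:\psi(\theta)<\infty\},
\end{equation}
and let $\lambda^{\rm end}_k(n)$ be the total rate of end insertions of size $k$ at length $n$. We assume the following throughout.
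\begin{itemize}
\item[(A1)] Some $\lambda_k$ is positive, and $D:=\sum_k k\mu_k<\infty$. There is $\theta_0>0$ with $\sum_k k\lambda_ke^{k\theta_0}<\infty$ and $\psi(\theta_0)\ge0$.
\item[(A2)] The total rate of end deletions is bounded in $n$. Moreover $\sum_k\lambda_k^{\rm end}(1)>0$, and $\sup_n\sum_k\lambda^{\rm end}_k(n)e^{k\theta}<\infty$ for all $\theta<\bar\theta$.
\end{itemize}

\begin{remark}\label{R:examples}
Given $D<\infty$, condition (A1) holds whenever $\bar\theta>0$ and $\sum_k\lambda_ke^{k\theta}\to\infty$ as $\theta\uparrow\bar\theta$. This covers bounded, geometric, Poisson and negative binomial insertion lengths, and their finite mixtures. It also holds in the reversible case $\lambda_k=\gamma^k\mu_k\not\equiv0$ with $0<\gamma<1$, since then $\psi(\ln(1/\gamma))=0$. In all these cases the deletion lengths may have a power-law tail.

Here are two end rules satisfying (A2). Under the \emph{anchored rule}, each site inserts $k$ sites on its right at rate $\lambda_k$, and deletes itself and the next $k-1$ sites (as many as exist) at rate $\mu_k$. An immortal link inserts $k$ sites at the left end at rate $\delta\lambda_k$, where $\delta\in\{0,1\}$ is part of the rule. The \emph{window rule}, for the reversible case, follows \cite{MLH}. Deletions act as if the sequence were a window in an infinite one, and an end insertion of size $k$ has $\gamma^k$ times the rate of the deletion that undoes it. Here (A2) follows from $\lambda_k^{\rm end}(n)\le2\gamma^k\sum_{i\ge k}i\mu_i$.
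\end{remark}

\begin{definition}[TKF91 process]
This is the process with the anchored rule, $\lambda_1=\lambda>0$, $\mu_1=\mu\ge0$, no longer indels, and $Q_{ab}=\nu\pi_b$ for $a\ne b$, where $\nu\ge0$.
\end{definition}

The model of \cite{XLF} has $|\A|=2$, $\delta=0$ and $\lambda\ne\mu$.

A \emph{phylogeny} $T$ is a finite rooted tree with labelled leaves and positive edge lengths, in which each internal vertex other than the root has at least two children. The root sequence has a law $\xi$ supported on finitely many nonempty sequences. The main example is a fixed ancestral sequence $\vec x$. The process runs down $T$, independently on different branches given the state at which they separate.

\begin{definition}
A \emph{deep triple} is a set of three leaves whose most recent common ancestor is not the root.
\end{definition}

Every binary phylogeny with at least five leaves has a deep triple.

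\medskip\noindent
{\bf Notation.} At a point $u$ of $T$, the sequence is $\I_u$, its length is $L_u$, and its \emph{1-mer count} is $N_u=(N_u(a))_{a\in\A}$, where $N_u(a)$ is the number of occurrences of $a$. The depth of $u$ is $t_u$, and $t_{uv}$ is the distance from $u$ to $v$. The \emph{indel history} records all insertions and deletions but no letters. It is a Markov process in its own right, as is the length, and $\E_m$ refers to initial length $m$. We write $X\asymp Y$ if $C^{-1}Y\le X\le CY$ for a constant $C$; both sides may be infinite. The \emph{abscissa} of a random length $L$ is $\sup\{\theta:\E e^{\theta L}<\infty\}$.

\section{Main result}\label{S:results}

Multiplying all rates by a constant and dividing all edge lengths by it does not change the data. We say that some laws \emph{determine} a parameter if any two settings of the model that produce these laws have the same value of the parameter, after such a change of time unit.

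\begin{theorem}\label{T:main}
\leavevmode
\begin{enumerate}
\item[(a)] Consider the TKF91 model over any alphabet, with $\delta=0$ or $\delta=1$, with $\lambda=\mu$ allowed, and with a fixed root sequence $\vec x$. For every leaf $u$ of every phylogeny, the law of $\I_u$ determines $(\vec x,\pi,\lambda t_u,\mu t_u,\nu t_u)$. The laws of the pairs $(L_u,L_v)$ of leaf lengths determine $T$.
\item[(b)] Consider the long indel model, and suppose that $T$ has a deep triple. The laws of the 1-mer counts at triples of leaves determine the rooted metric tree $T$, all the rates $(\lambda_k,\mu_k)_{k\ge1}$, the vector $\pi$ and the matrix $Q$. Together with the law of the sequence at any one leaf, they also determine the root law $\xi$.
\item[(c)] Part (b) fails when all leaves are attached directly to the root, even if $T$, $\vec x$, $\pi$, $Q$ and the insertion rates are known.
\end{enumerate}
\end{theorem}

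In (b) there is no genericity assumption, and the competing setting may have any tree on the same leaves.

\begin{proof}[Proof of Theorem \ref{T:main}]
Part (a) follows from Theorem~\ref{T:tkf}, part (b) from Theorems~\ref{T:rates} and~\ref{T:rest}, and part (c) from Theorem~\ref{T:star}.
\end{proof}

\noindent
{\bf Relation to existing results.}
The closest result is \cite[Theorem 1]{XLF}. It is part (a) for $|\A|=2$, $\delta=0$ and $\lambda\neq\mu$, with $\pi$ given in advance for the recovery of $\vec x$ and $\nu t_u$. Remark 3 of \cite{XLF} supports that hypothesis with an example that has no indels. Part (a) shows that the obstruction disappears as soon as $\lambda>0$.

We know of no earlier identifiability theorem for the rates or the tree in the long indel model. For known rates, Fan and Roch \cite{FR18} showed that the law at time $t$ determines the initial state of a chain that is reversible or has bounded rates. Our process need have neither property. The finite-sample results on phylogenies with single-site indels \cite{DR,GZ} and on trace reconstruction \cite{BVW} address a different question, namely how much data is needed.

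Part (b) gives no sample size bound. It also leaves open the insertion laws that violate (A1), such as untruncated power laws, and the trees that are not stars but have no deep triple. Binary trees of that kind have at most four leaves.

\subsection{Constructive proof for TKF91 with unknown frequencies}

Run TKF91 for time $t>0$ from $\vec x=(x_1,\dots,x_M)$. Let $(X_1,\dots,X_L)$ be the result and $N$ its 1-mer count. Set
\begin{gather*}
\beta=e^{(\lambda-\mu)t},\qquad g=\lambda\int_0^te^{(\lambda-\mu)\tau}d\tau,\qquad \omega=e^{-(\mu+\nu)t},\\
h(z)=\frac1{1+g(1-z)},\qquad f(z)=1-\beta(1-z)h(z).
\end{gather*}
For $a\in\A$, let $\chi_a=1_{\{a\}}-\pi_a$, $S_a=N(a)-\pi_aL$ and $d_a=\E S_a$. Each item below uses only the observed law and the quantities found before it.

\begin{theorem}[Explicit inversion for TKF91]\label{T:tkf}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\E z^L$ is rational. Its only finite pole is $1+1/g$, of order $M+\delta$. Moreover, reading $\ln\beta/(\beta-1)$ as $1$ when $\beta=1$,
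\[
\beta=\frac{\E L-\delta g}{M},\qquad \lambda t=\frac{g\ln\beta}{\beta-1},\qquad \mu t=\lambda t-\ln\beta .
\]
\item[(ii)] The letter frequencies are
\begin{equation}\label{E:pi}
\pi_a=\frac{\Cov(N(a),L)-(1+g-\beta)\,\E N(a)}{(M+\delta)\beta g}.
\end{equation}
\item[(iii)] For any $a$, the number $\omega$ is the unique positive solution of
\begin{equation}\label{E:omega}
M\pi_a(1-\pi_a)\,\omega^2+(1-2\pi_a)d_a\,\omega=\pi_a(1-\pi_a)\E L+(1-2\pi_a)d_a-\Var S_a .
\end{equation}
Then $\nu t=-\ln\omega-\mu t$, and the letter $a$ occurs $M\pi_a+d_a/\omega$ times in $\vec x$.
\item[(iv)] The sequence $\vec x$ is determined by the identities
\begin{equation}\label{E:x}
\sum_{i=1}^M\chi_a(x_i)f(z)^{i-1}=\frac{1}{\omega\, h(z)^{\delta}}\,\E\sum_{j=1}^L\chi_a(X_j)z^{j-1},\qquad 0<z<1,\ a\in\A.
\end{equation}
\item[(v)] Choose the time unit so that $\lambda=1$. For distinct leaves $u,v$, the quantity $e^{-(\lambda-\mu)(t_u+t_v)}\Cov(L_u,L_v)$ is a strictly increasing function of the depth of their most recent common ancestor. This function depends only on $M$, $\mu$ and $\delta$.
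\end{enumerate}
\end{theorem}

The depths of the leaves and of their pairwise most recent common ancestors determine a phylogeny, so (i) and (v) give $T$. Items (i)--(iii) use only the 1-mer count. They recover the triple $(\pi_0,a,\nu t)$ of the open problem in \cite{XLF}.

\subsection{Long indel rates}

From now on, hats denote the quantities of a second setting of the model.

\begin{theorem}[Indel rates from one triple]\label{T:rates}
Suppose two settings give the same joint law to the 1-mer counts at three leaves, and that these leaves form a deep triple in the first setting. Then $\hat\pi=\pi$, and $(\hat\lambda_k,\hat\mu_k)_{k\geq 1}$ is a positive multiple of $(\lambda_k,\mu_k)_{k\geq 1}$. This holds even if the two settings have different end rules.
\end{theorem}

\subsection{Phylogeny, substitution matrix and ancestral sequence}

\begin{theorem}[The remaining parameters]\label{T:rest}
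In the situation of Theorem~\ref{T:rates}, let the end rule be common, and rescale time so that the indel rates agree. If the laws of $(L_u,L_v)$ agree for all pairs of leaves, then $\hat T=T$ and $\hat Q=Q$. If, in addition, the laws of $\I_u$ agree for one leaf $u$, then $\hat\xi=\xi$.
\end{theorem}

Remark~\ref{R:stationary} gives the analogue for a stationary root, which is the setting of \cite{Thatte}.

\subsection{Non-identifiability on star trees}

\begin{theorem}[Independent leaves are not enough]\label{T:star}
Use the anchored rule with $\delta=0$. Fix $\lambda_1>0$, $\pi$, $Q$, a root sequence $\vec x$ of length $M$, and a tree with $n\geq 1$ leaves, all attached to the root. Let $\lambda_k=0$ for $k\ge2$ and $\mu_k=0$ for $k>J$, where $J>4n(M+1)$. Then every nonempty open subset of $(0,\infty)^J$ contains two distinct vectors $(\mu_1,\dots,\mu_J)$ that give the same joint law of the leaf sequences.
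\end{theorem}

\section{Proofs}\label{S:proofs}

\subsection{Identifying all TKF91 parameters}

The quadratic equation in (iii) and the use of covariances in (v) follow \cite{XLF}. Identity \eqref{E:x} is the TKF91 form of the generating function identity used in trace reconstruction \cite{DOS,NP}. The new step is \eqref{E:pi}.

\begin{proof}[Proof of Theorem \ref{T:tkf}]
We use the following description from \cite{TKF}; see also \cite[Lemma 2]{Thatte}. The final sequence is a concatenation of independent blocks, one for each root site, preceded by one for the immortal link if $\delta=1$. The generating function of the block length is $f$ for a root site and $h$ for the link. A root site survives with probability $e^{-\mu t}$. Given that it survives, it is the first site of its block, and the block length has generating function $zh(z)$.

Given the indel history, the letters are independent. The mean of $\chi_a$ is zero at an inserted site, and is $e^{-\nu t}\chi_a(x_i)$ at the surviving root site $i$.

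(i) We have $\E z^L=h(z)^\delta f(z)^M$, and both $h$ and $f$ have a simple pole at $1+1/g$ and no other. The formulas follow from $f'(1)=\beta$, $h'(1)=g$ and the definition of $g$.

(ii) Since $S_a=\sum_j\chi_a(X_j)$, we have $d_a=\omega\sum_i\chi_a(x_i)$. Conditioning on the survival of a root site changes the mean length of its block from $\beta$ to $1+g$. Hence $\Cov(S_a,L)=(1+g-\beta)\E S_a$, that is,
\[
\Cov(N(a),L)-(1+g-\beta)\E N(a)=\pi_a\big[\Var L-(1+g-\beta)\E L\big].
\]
Now $\E L=M\beta+\delta g$ and $\Var L=M\beta(1+2g-\beta)+\delta g(1+g)$. The bracket therefore equals $(M+\delta)\beta g>0$.

(iii) Distinct root sites survive independently, so
\[
\Var S_a=\E\sum_j\chi_a(X_j)^2-\omega^2\sum_i\chi_a(x_i)^2 .
\]
Substituting $\chi_a^2=\pi_a(1-\pi_a)+(1-2\pi_a)\chi_a$ gives \eqref{E:omega}, and shows that its right side equals $\omega^2\sum_i\chi_a(x_i)^2>0$. The two roots thus have opposite signs.

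(iv) The number of sites to the left of the block of root site $i$ has generating function $h^\delta f^{i-1}$, and is independent of that block. This gives \eqref{E:x}. Since $f$ is not constant, \eqref{E:x} determines the polynomial with coefficients $\chi_a(x_i)$.

(v) Let $r$ be the depth of the ancestor and $L_r$ its length. Then $\E[L_u\mid L_r]$ is affine in $L_r$ with slope $e^{(\lambda-\mu)(t_u-r)}$, and likewise for $v$. The quantity in (v) is therefore $e^{-2(\lambda-\mu)r}\Var L_r$. By the forward equation, its derivative in $r$ is $e^{-2(\lambda-\mu)r}\big((\lambda+\mu)\E L_r+\delta\lambda\big)>0$.
\end{proof}

\subsection{Exponential moments under long indels}

The four lemmas of this subsection are proved in the Appendix. The function $\psi$ is $C^1$ and strictly convex on $[0,\bar\theta)$, and $\psi(0)=0$. Let $\varphi_t$ be its flow:
\[
\partial_t\varphi_t(\theta)=\psi(\varphi_t(\theta)),\qquad\varphi_0(\theta)=\theta .
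\]
Let $\Theta_t$ be the set of $\theta$ for which the solution stays in $[0,\bar\theta)$ during $[0,t]$.

\begin{lemma}\label{L:flow}
For $t\ge0$, the set $\Theta_t$ is a nonempty interval $[0,\theta_t^*)$, and $\varphi_t$ is an increasing $C^1$ diffeomorphism of $\Theta_t$ onto $[0,\bar\theta)$.
\end{lemma}

For branching processes, such a flow gives the exponential moments exactly; see for instance \cite{KW}. Here it gives them up to bounded factors, even when a set of sites is required to survive.

The \emph{gaps} of a set of sites are the differences between the positions of its consecutive elements. A set with at most one element has no gaps. The \emph{gap chain} on $\{1,2,\dots\}$ jumps from $j$ to $j+k$ at rate $j\lambda_k$, jumps from $j$ to $j-k$ at rate $(j-k)_+\mu_k$, and is killed at rate
\[
\kappa(j)=\sum_k\min(j,k)\mu_k\le D .
\]
Write $\Gamma_t(j,j')$ for its transition probabilities, and $\bar\Gamma_t(j)=\sum_{j'}\Gamma_t(j,j')\in[e^{-Dt},1]$.

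\begin{lemma}\label{L:moments}
Let $t\ge0$ and $\theta\in\Theta_t$. For all $j\ge1$,
\begin{equation}\label{E:gap}
e^{-Dt}e^{j\varphi_t(\theta)}\le\sum_{j'}\Gamma_t(j,j')e^{\theta j'}\le e^{j\varphi_t(\theta)} .
\end{equation}
For $m\ge0$, a set $S\subseteq\{1,\dots,m\}$ with gaps $(j_l)$, and positive integers $(j'_l)$,
\begin{equation}\label{E:survive}
\E_m\big[e^{\theta L_t};\ \text{all of $S$ survives, with final gaps }(j'_l)\big]
\asymp e^{(m-\sum_lj_l)\varphi_t(\theta)}\prod_l\Gamma_t(j_l,j_l')e^{\theta j_l'} .
\end{equation}
The constant does not depend on $m$, $S$ or $(j'_l)$, and also serves for all earlier times. In particular, taking $S=\emptyset$,
\begin{equation}\label{E:length}
\E_me^{\theta L_t}\asymp e^{m\varphi_t(\theta)} .
\end{equation}
\end{lemma}

The product in \eqref{E:survive} reflects the factorization of an alignment at conserved sites \cite{MLH,Ezawa}.

\begin{lemma}\label{L:tail}
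If the initial law is supported on finitely many nonempty sequences and $t>0$, then the abscissa of $L_t$ is finite and lies in $(0,\bar\theta]$. In particular, $L_t$ is unbounded.
\end{lemma}

\begin{lemma}\label{L:inject}
Let $P_t$ be the semigroup of the sequence process or of the length process. Let $\sigma$ be a signed measure such that the length has a finite exponential moment under $|\sigma|$. If $\sigma P_t=0$, then $\sigma=0$.
\end{lemma}

\subsection{Identifying the flow up to a factor, using only lengths}

Fix a deep triple with most recent common ancestor $w$. Name its leaves $u,v,y$ so that the path from $w$ to $y$ shares no edge with the paths from $w$ to $u$ and $v$. Call $u$ and $v$ the \emph{inner} leaves, and let $w'$ be their most recent common ancestor. Put
\[
p=t_{wy},\qquad q=t_{ww'}\ge0,\qquad s=t_{w'u},\qquad t=t_{w'v}.
\]
Let $A$ be the abscissa of $L_w$. By Lemmas~\ref{L:flow} and~\ref{L:tail}, $\varphi_q^{-1}((0,A))$ is a bounded interval $(0,\alpha)$ with $\alpha\le\bar\theta$. Define
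\[
G_u=\varphi_s,\qquad G_v=\varphi_t,\qquad G_y(\theta)=\alpha-\varphi_q^{-1}\big(A-\varphi_p(\theta)\big).
\]
By Lemma~\ref{L:flow}, each $G_i$ restricts to an increasing $C^1$ diffeomorphism from a bounded interval $(0,b_i)$ onto $(0,\alpha)$.

Let $\D$ be the interior of the set of $\theta=(\theta_u,\theta_v,\theta_y)\in(0,\infty)^3$ for which $\E\exp(\sum_i\theta_iL_i)$ is finite. It depends only on the joint law of the three lengths.

\begin{prop}\label{P:domain}
$\D=\big\{\theta\in\prod_i(0,b_i):\ \sum_iG_i(\theta_i)<\alpha\big\}$.
\end{prop}

\begin{proof}
The function $F(\theta)=\varphi_q\big(\varphi_s(\theta_u)+\varphi_t(\theta_v)\big)+\varphi_p(\theta_y)$ is defined on an open subset of $(0,\infty)^3$, and is strictly increasing in each variable. On this subset, the Markov property and \eqref{E:length} give
\[
\E\exp\Big(\sum_i\theta_iL_i\Big)\asymp\E e^{F(\theta)L_w}.
\]
If $\sum_iG_i(\theta_i)<\alpha$, then $F(\theta)$ is defined and less than $A$, so $\theta\in\D$. If $\sum_iG_i(\theta_i)=\alpha$, then $F(\theta)=A$. The moment is then infinite at $r\theta$ for $r$ slightly above $1$, hence for all $r>1$. So $r\theta\notin\D$ for all $r\ge1$.

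Finally, every ray in $(0,\infty)^3$ meets the surface $\sum_iG_i=\alpha$. Indeed, along the ray the sum increases continuously from $0$, and its limit at the boundary of the box exceeds $\alpha$.
\end{proof}

\begin{prop}\label{P:factor}
Suppose a second setting gives the same joint law to the three lengths. Then the triple is deep in that setting too, and some leaf, which we may call $v$, is inner in both. Moreover $\hat b_v=b_v$, and there is $c>0$ such that $\hat\varphi_{\hat t}=c\,\varphi_t$ on $(0,b_v)$.
\end{prop}

\begin{proof}
Suppose the triple is not deep in the second setting. Then, given the root sequence, one leaf is independent of the other two. The root takes finitely many values, so $\D$ is the product of an interval and a planar set. This is impossible, because $\D$ is an open simplex in the coordinates $G_i(\theta_i)$.

Two pairs in a set of three leaves intersect, which gives $v$. The interval $(0,b_i)$ is a projection of $\D$, so $\hat b_i=b_i$. Let $\Lambda_i=\hat G_i\circ G_i^{-1}$, where $\hat G_i$ is the function attached to leaf $i$ in the second setting. The two descriptions of the boundary of $\D$ inside the box give
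\[
\Lambda_u(\zeta_1)+\Lambda_v(\zeta_2)+\Lambda_y(\alpha-\zeta_1-\zeta_2)=\hat\alpha
\qquad(\zeta_1,\zeta_2>0,\ \zeta_1+\zeta_2<\alpha).
\]
This is Pexider's equation. Differentiating in each variable gives $\Lambda_u'(\zeta_1)=\Lambda_v'(\zeta_2)$. Taking $\zeta_1$ small shows that $\Lambda'_v$ is a constant $c>0$ on $(0,\alpha)$. Since $\Lambda_v(0+)=0$, the claim follows.
\end{proof}

\subsection{Identifying $\pi$ and $(\lambda_k,\mu_k)$ using 1-mer counts}

Let $H$ be the number of sites that are present at both $u$ and $y$. Every such site is present at $w$. For $\zeta<\alpha$, define
\[
k_\zeta(j)=\bar\Gamma_p(j)\sum_{n\ge1}\Gamma_q(j,n)\,\bar\Gamma_s(n)\,e^{\zeta n},\qquad
K(\zeta)=\sum_{j\ge1}k_\zeta(j)e^{-jA}.
\]
For $0<\zeta<\alpha$ we have $\varphi_q(\zeta)<A$, and \eqref{E:gap} gives
\begin{equation}\label{E:kbound}
e^{-D(p+q+s)}e^{j\varphi_q(\zeta)}\le k_\zeta(j)\le e^{j\varphi_q(\zeta)}.
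\end{equation}
Thus $K$ is finite on $(-\infty,\alpha)$, and $K(\zeta)\to\infty$ as $\zeta\uparrow\alpha$. Exchanging the sums, we get
\begin{equation}\label{E:lattice}
K(\zeta)=\sum_{n\ge1}c_ne^{n\zeta}\qquad\text{with all }c_n\ge0\text{ and }c_1>0,
\end{equation}
where $c_1>0$ because $\Gamma_q(1,1)>0$. In particular, $K$ is analytic on $(-\infty,\alpha)$.

\begin{prop}\label{P:threshold}
Let $0<\theta<b_v$ and $z>0$. Then $\E[(1+z)^He^{\theta L_v}]$ is finite if $zK(\varphi_t(\theta))<1$, and infinite if $zK(\varphi_t(\theta))>1$.
\end{prop}

\begin{proof}
Put $\zeta=\varphi_t(\theta)$ and $b=\varphi_q(\zeta)\in(0,A)$. Expand
\[
(1+z)^H=\sum_Sz^{|S|}\,1\{\text{all of $S$ survives to both $u$ and $y$}\},
\]
where $S$ runs over the sets of sites at $w$. Fix $S$, with gaps $(j_l)$ at $w$ and $(j'_l)$ at $w'$, and apply Lemma~\ref{L:moments} on each path. Up to bounded factors, the path from $w$ to $y$ contributes $\prod_l\bar\Gamma_p(j_l)$, the path from $w'$ to $u$ contributes $\prod_l\bar\Gamma_s(j_l')$, and the path from $w'$ to $v$ contributes $e^{\zeta L_{w'}}$. Now use \eqref{E:survive} with parameter $\zeta$ from $w$ to $w'$, and sum over $(j_l')$. This gives, uniformly in $m$,
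\[
\E\big[(1+z)^He^{\theta L_v}\mid L_w=m\big]\asymp
Z_m:=\sum_{S\subseteq\{1,\dots,m\}}z^{|S|}e^{(m-\sum_lj_l)b}\prod_lk_\zeta(j_l).
\]
By \eqref{E:kbound}, the function $R(\eta)=z\sum_jk_\zeta(j)e^{-j\eta}$ is continuous on $(b,\infty)$ and decreases to $0$. Also $R(A)=zK(\zeta)$.

If $R(A)<1$, choose $\eta\in(b,A)$ with $R(\eta)<1$. A nonempty set is specified by its first element and its gaps. Replacing $b$ by $\eta$ in $Z_m$ therefore gives
\[
Z_m\le e^{m\eta}\Big(1+mz\sum_{n\ge0}R(\eta)^n\Big).
\]
Since $\eta<A$, we get $\E Z_{L_w}<\infty$.

If $R(A)>1$, choose $\eta>A$ with $R(\eta)=1$. Then $j\mapsto zk_\zeta(j)e^{-j\eta}$ is a probability distribution that has finite mean and charges every $j\geq 1$. By the renewal theorem \cite[Chapter XIII]{Feller}, its renewal sequence $U(n)$ tends to a positive limit. Keeping only the sets that contain $1$ and $m$ gives $Z_m\ge ze^{(m-1)\eta}U(m-1)$. Since $\eta>A$, we get $\E Z_{L_w}=\infty$.
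\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rates}]
Take $v$ and $c$ from Proposition~\ref{P:factor}. The roles of $u$ and $y$ may be exchanged in the second setting. This is harmless, because the statistic in Step 2 is symmetric in them.

\emph{Step 1: the frequencies.} Condition on the root sequence and the indel history. Then different sites evolve independently, and an inserted site has a letter of law $\pi$ wherever it is present. The number of root sites is bounded, so $\E[N_u(a)\mid L_u=n]=n\pi_a+O(1)$. Since $L_u$ is unbounded, $\hat\pi=\pi$.

\emph{Step 2: observing $H$.} Let $\chi:\A\to[-\frac12,\frac12]$ be nonzero, with mean zero under $\pi$. The matrix $Q$ is self-adjoint in $L^2(\pi)$, so
\[
B(\chi):=\langle\chi,e^{t_{uy}Q}\chi\rangle_\pi=\langle e^{(q+s)Q}\chi,e^{pQ}\chi\rangle_\pi>0 .
\]
For $0<\varepsilon\le1$, let $W_\varepsilon=\prod_{a}(1+\varepsilon\chi(a))^{N_u(a)+N_y(a)}$. Under the conditioning of Step 1, the mean of $W_\varepsilon$ is a product over sites. An inserted site contributes $1+\varepsilon^2B(\chi)$ if it is present at both $u$ and $y$, and $1$ otherwise. Each of the boundedly many root sites contributes a factor in $[1/4,9/4]$. Hence
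\[
\E\big[W_\varepsilon e^{\theta L_v}\big]\asymp\E\big[(1+\varepsilon^2B(\chi))^He^{\theta L_v}\big].
\]
The left side depends only on the joint law of the three 1-mer counts.

\emph{Step 3: the factor $c$.} By Proposition~\ref{P:threshold}, the left side passes from finite to infinite at $\varepsilon^2=1/\big(B(\chi)K(\varphi_t(\theta))\big)$. For $\theta$ close to $b_v$, this value is below $1$ in both settings. The two thresholds must then coincide, so
\begin{equation}\label{E:BK}
B(\chi)K(\zeta)=\hat B(\chi)\hat K(c\zeta)
\end{equation}
for $\zeta$ close to $\alpha$. Since $\hat\alpha=c\alpha$, both sides are analytic on $(-\infty,\alpha)$, and \eqref{E:BK} holds on this whole interval. By \eqref{E:lattice}, as $\zeta\to-\infty$ the two sides are asymptotic to positive multiples of $e^{\zeta}$ and $e^{c\zeta}$. Therefore $c=1$.

\emph{Step 4: from the flow to the rates.} The vector fields $V=t\psi$ and $\hat V=\hat t\hat\psi$ now have the same time-one map $\Phi$ on $[0,b_v)$. We show that they agree near $0$ by a classical argument from iteration theory (compare \cite{Szekeres}). By strict convexity, $V$ has no zero in some interval $(0,\epsilon)\subseteq(0,b_v)$. Its flow $\Phi_\tau$ satisfies
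\[
V(\Phi_\tau(\theta))=\Phi_\tau'(\theta)V(\theta),\qquad \Phi'_\tau(\theta)=\exp\int_0^\tau V'(\Phi_r(\theta))\,dr .
\]
It follows that $\Phi'(0)=e^{V'(0)}$, and that
\[
\frac{\Phi(\theta)-\theta}{V(\theta)}=\int_0^1\Phi_\tau'(\theta)\,d\tau\longrightarrow\int_0^1\Phi'(0)^\tau d\tau>0\qquad(\theta\downarrow0).
\]
The same holds for $\hat V$. So the ratio $\hat V/V$ tends to $1$ at $0$, and it is invariant under $\Phi$. Every point of $(0,\epsilon)$ converges to $0$ under the iterates of $\Phi$ if $V<0$ there, and under those of $\Phi^{-1}$ if $V>0$. Hence $\hat V=V$ on $(0,\epsilon)$.

By \eqref{E:psi}, $V$ and $\hat V$ are Laurent series in $e^\theta$ that converge in a common annulus. Their coefficients agree, so $\hat t\hat\lambda_k=t\lambda_k$ and $\hat t\hat\mu_k=t\mu_k$ for every $k$.
\end{proof}

\subsection{Identifying $T$, $Q$ and the root sequence}

\begin{proof}[Proof of Theorem \ref{T:rest}]
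The two settings now have the same length semigroup $P_t$. Let $\ell$ and $\hat\ell$ be the laws of the root length. All lengths below have finite exponential moments, by \eqref{E:length}.

\emph{Leaf depths.} For each leaf $u$ we have $\ell P_{t_u}=\hat\ell P_{\hat t_u}$. Say $t_u\ge\hat t_u$. Lemma~\ref{L:inject} gives $\ell P_{t_u-\hat t_u}=\hat\ell$. Since $\hat\ell$ has finite support, Lemma~\ref{L:tail} forces $t_u=\hat t_u$. Hence also $\ell=\hat\ell$.

\emph{Branching points.} Let the most recent common ancestor of two distinct leaves $u,v$ have depth $r$ in $T$ and $\hat r$ in $\hat T$, and suppose $r<\hat r$. Let $\sigma$ and $\hat\sigma$ be the laws, in the two settings, of the pair of lengths at depth $\hat r$ on the paths to $u$ and $v$. Then
\[
(\sigma-\hat\sigma)(P_{t_u-\hat r}\otimes P_{t_v-\hat r})=0 .
\]
Applying Lemma~\ref{L:inject} in the first coordinate and then in the second gives $\sigma=\hat\sigma$. Now $\hat\sigma$ is supported on the diagonal, while $\sigma$ is not. Indeed, given any positive length at depth $r$, the two lengths are independent and, by Lemma~\ref{L:tail}, not constant. The case $r>\hat r$ is symmetric. So $r=\hat r$ for all pairs, and $\hat T=T$.

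\emph{Substitutions.} The indel history now has the same law in both settings. For the deep triple, Proposition~\ref{P:threshold} gives $\hat K=K$ on $(0,\alpha)$, and \eqref{E:BK} then gives $\hat B(\chi)=B(\chi)$. By scaling and polarization, $e^{t_{uy}Q}$ and $e^{t_{uy}\hat Q}$ agree on the functions of mean zero. Both fix the constants. The exponential is injective on self-adjoint operators, so $\hat Q=Q$.

\emph{Root.} The semigroups of the two sequence processes now coincide. Lemma~\ref{L:inject}, applied to $\xi-\hat\xi$, completes the proof.
\end{proof}

\begin{remark}[Stationary root]\label{R:stationary}
Under the window rule, the process is reversible for the law with length distribution $(1-\gamma)\gamma^n$ and independent letters of law $\pi$. Suppose that in both settings the root has its stationary law instead, and that there are at least three leaves. Then the 1-mer laws at triples determine the indel rates, $\pi$, $Q$ and the unrooted metric tree.

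Indeed, the proof of Theorem~\ref{T:rates} now applies to every triple. The abscissa $A=\ln(1/\gamma)$ is finite and lies in $(0,\bar\theta]$, and root sites behave like inserted sites. By reversibility, $\I_v$ given $\I_u$ is distributed as the process run from $\I_u$ for time $t_{uv}$. Condition on $\I_u$ being a single letter $a$. The law of $L_v$ determines $t_{uv}$, by the argument for leaf depths, and these distances determine the unrooted tree \cite{Buneman}. For $\chi$ of mean zero, the mean of $\sum_b\chi(b)N_v(b)$ is $(e^{t_{uv}Q}\chi)(a)$ times a known positive survival probability. This determines $Q$.
\end{remark}

\subsection{Star trees}

\begin{proof}[Proof of Theorem \ref{T:star}]
Consider one edge, of length $t$. Extend $\vec x$ to the right by infinitely many blank sites, whose offspring are blank. Drive the process by independent Poisson clocks attached to positions. For $i\ge1$, a clock of rate $\mu_k$ removes positions $i,\dots,i+k-1$. For $i\ge2$, a clock of rate $\lambda_1$ creates a child of site $i-1$ at position $i$. The non-blank sites then follow the anchored rule.

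Trace the site at final position $j$ backward in time, passing to the parent at each birth. Let $Y_j$ be the current position of this lineage, and put $Y_0=0$. A deletion of size $k$ at $i$ adds $k$ to every $Y_j\ge i$. An insertion at $i$ \emph{marks} every $j$ with $Y_j=i$, and subtracts $1$ from every $Y_j\ge i$.

Let $\Delta_j=Y_j-Y_{j-1}$, which starts at $1$. An event at $i\in(Y_{j-1},Y_j]$ changes no difference other than $\Delta_j$. It also newly marks no index other than $j$, because an index whose difference has reached $0$ is already marked. The pairs $(\Delta_j,\text{mark of }j)$ are therefore independent Markov chains, and they have the same law for all $j\ge2$.

When the tracing reaches the root, final position $j$ is non-blank exactly if $\Delta_1+\dots+\Delta_j\le M$. Given the chains, the letters at the non-blank positions are independent. Their law is $\pi$ if $j$ is marked, and $e^{tQ}(x_{Y_j},\cdot)$ otherwise. So the law of the leaf depends on $(\mu_1,\dots,\mu_J)$ only through the $4(M+1)$ final probabilities
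\[
\P(\Delta_j=d,\ j\text{ marked}),\qquad \P(\Delta_j=d,\ j\text{ unmarked}),\qquad j\in\{1,2\},\ 0\le d\le M .
\]
These are continuous in the deletion rates. Indeed, the chains for two rate vectors $\mu,\mu'$ can be coupled so that they separate at rate $\Delta_j\|\mu-\mu'\|_1$, and $\E\Delta_j\le e^{Dt}$ throughout.

The $n$ leaves are independent, so their joint law factors through a continuous map from $(0,\infty)^J$ to $\mathbb{R}^{4n(M+1)}$. Since $J>4n(M+1)$, the Borsuk--Ulam theorem shows that this map takes equal values at two antipodal points of every sphere in its domain.
\end{proof}

\section{Appendix}

By (A1) and (A2), the total event rate and the upward drift at length $n$ are at most $C(n+1)$. Hence none of the processes below explodes.

\subsection{The flow}

\begin{proof}[Proof of Lemma \ref{L:flow}]
Since $\psi$ is $C^1$ and $\psi(0)=0$, only surjectivity needs proof. We must show that solutions of $\dot\vartheta=-\psi(\vartheta)$ stay in $[0,\bar\theta)$ for all time. By (A1), $\theta_0\le\bar\theta$ and $C=\psi'(\theta_0-)$ is finite. Convexity and $\psi(\theta_0)\geq0$ give $-\psi(\vartheta)\le C(\theta_0-\vartheta)_+$ on $[0,\bar\theta)$. A solution that starts below $\theta_0$ therefore never reaches $\theta_0$, and any other solution never exceeds its initial value.
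\end{proof}

\subsection{Exponential moments and tails}

\begin{proof}[Proof of Lemma \ref{L:moments}]
We begin with a general identity. Let $Y$ be a non-explosive jump process on $\ZZ_+$, with $Y_0$ fixed, that jumps by $d$ at an adapted rate $r_\tau(d)$. Suppose that
\[
\sum_dr_\tau(d)(e^{\vartheta d}-1)=Y_\tau\psi(\vartheta)+\epsilon_\tau(\vartheta),
\]
where $|\epsilon_\tau(\vartheta)|$ is bounded by a constant for $\vartheta$ in each compact subset of $[0,\bar\theta)$. Then
\begin{equation}\label{E:mart}
\E\exp\Big(\theta Y_t-\int_0^t\epsilon_\tau(\varphi_{t-\tau}(\theta))\,d\tau\Big)=e^{Y_0\varphi_t(\theta)} .
\end{equation}
This is trivial for $\theta=0$. For $\theta>0$, the equation of the flow shows that
\[
\mathcal M^\theta_\tau=\exp\Big(\varphi_{t-\tau}(\theta)Y_\tau-\int_0^\tau\epsilon_r(\varphi_{t-r}(\theta))\,dr\Big)
\]
is a positive local martingale, hence a supermartingale. Choose $\theta'>\theta$ in $\Theta_t$. By compactness, there is $a>1$ with $a\varphi_\tau(\theta)\le\varphi_\tau(\theta')$ on $[0,t]$. Then $(\mathcal M^\theta)^a\le C\mathcal M^{\theta'}$, so $\mathcal M^\theta$ is bounded in $L^a$ over all stopping times up to $t$. It is therefore a martingale, which proves \eqref{E:mart}.

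For \eqref{E:gap}, let $Y$ be the gap chain without killing. In state $j$,
\[
\epsilon(\vartheta)=\sum_k\min(j,k)\mu_k(1-e^{-k\vartheta}),\qquad\text{so}\qquad 0\le\kappa(j)-\epsilon(\vartheta)\le D .
\]
The sum in \eqref{E:gap} equals $\E\exp(\theta Y_t-\int_0^t\kappa(Y_\tau)d\tau)$. Comparing with \eqref{E:mart} gives both bounds.

For \eqref{E:survive}, modify the indel process by suppressing every deletion that would remove a site of $S$. Let $R_\tau$ be the total suppressed rate. An expectation on the event that $S$ survives equals the expectation in the modified process with weight $\exp(-\int_0^tR_\tau d\tau)$. In the modified process, the gaps $j_l(\tau)$ of $S$ evolve autonomously, as independent gap chains without killing.

If $S\ne\emptyset$, exactly $k+\sum_l\min(j_l(\tau),k)$ intervals of $k$ integers meet $S$. At most $2k$ of them contain the first or last site, and the others are interior blocks. With (A2), this gives
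\begin{equation}\label{E:kill}
\Big|R_\tau-\sum_l\kappa(j_l(\tau))\Big|\le C,
\end{equation}
where $C$ does not depend on $m$ or $S$. For $S=\emptyset$ the left side is zero.

Now condition on the paths of the gaps, which can be generated first, and let $Y_\tau=L_\tau-\sum_lj_l(\tau)$. This process changes only through events outside the span of $S$. Among these there are $(Y_\tau-1)_+$ places for an interior insertion, and between $Y_\tau-2k-1$ and $Y_\tau$ interior deletions of size $k$. By $D<\infty$ and (A2), the corresponding $\epsilon_\tau$ is bounded as required, uniformly in $m$, $S$ and the paths. Hence \eqref{E:mart} gives
\[
\E\big[e^{\theta Y_t}\mid\text{gap paths}\big]\asymp e^{(m-\sum_lj_l)\varphi_t(\theta)} .
\]
By \eqref{E:kill}, the weight may be replaced, up to a bounded factor, by $\prod_l\exp(-\int_0^t\kappa(j_l(\tau))d\tau)$. Averaging over the gap paths that end at $(j'_l)$ gives \eqref{E:survive}. All the constants have the form $e^{Ct}$, so they also serve for earlier times.
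\end{proof}

\begin{proof}[Proof of Lemma \ref{L:tail}]
The abscissa is positive by \eqref{E:length}. By (A2), the length at time $t/2$ is at least $2$ with positive probability. For the upper bounds we may therefore start from a length $m\ge2$. The total indel rate at length $n\ge1$ is at most $Cn$.

Fix $k$ with $\lambda_k>0$. The probability that the history consists of exactly $n$ interior insertions of size $k$ is at least
\[
n!\,\lambda_k^n\cdot\frac{t^n}{n!}\,e^{-C(m+nk)t}.
\]
This decays at most geometrically in $n$, so the abscissa is finite.

For any $k$, the probability that the history is a single interior insertion of size $k$ is at least
\[
\lambda_ke^{-Cmt}\int_0^te^{-C(m+k)\tau}d\tau\ge c\,\lambda_k/k,
\]
where $c>0$ does not depend on $k$. Since $\sum_k\lambda_ke^{k\theta}/k=\infty$ for $\theta>\bar\theta$, the abscissa is at most $\bar\theta$.
\end{proof}

\subsection{Backward uniqueness}

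\begin{proof}[Proof of Lemma \ref{L:inject}]
We use Ovsyannikov's method of scales of norms \cite{Ovs}. Let $|x|$ be the length of a state $x$, and put $\|\sigma\|_\epsilon=\sum_x|\sigma(x)|e^{\epsilon|x|}$ and $\sigma_\tau=\sigma P_\tau$. By \eqref{E:length} and the continuity of the flow, there is $\epsilon\in(0,\bar\theta)$ with $B:=\sup_{\tau\le t}\|\sigma_\tau\|_\epsilon<\infty$.

By (A1) and (A2), the generator $\mathcal G$ satisfies $\sum_{x'}|\mathcal G(x,x')|e^{a|x'|}\le C(|x|+1)e^{a|x|}$ for $0\le a\le\epsilon$. Hence, for every signed measure $\sigma'$,
\[
\|\sigma'\mathcal G\|_{a}\le\frac{C'}{b-a}\,\|\sigma'\|_b\qquad(0\le a<b\le\epsilon).
\]
Suppose $\sigma_{\tau_0}=0$ for some $\tau_0\le t$. The forward equation gives $\sigma_\tau=-\int_\tau^{\tau_0}\sigma_r\mathcal G\,dr$ for $0\le\tau\le\tau_0$. Iterating $n$ times, and raising the index of the norm by $\epsilon/n$ each time, we obtain
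\[
\|\sigma_\tau\|_0\le B\Big(\frac{C'n}{\epsilon}\Big)^n\frac{(\tau_0-\tau)^n}{n!}\le B\Big(\frac{eC'(\tau_0-\tau)}{\epsilon}\Big)^n .
\]
So $\sigma_\tau=0$ whenever $\tau_0-\tau<\epsilon/(eC')$. This step size does not depend on $\tau_0$. Starting from $\tau_0=t$, finitely many steps give $\sigma=0$.
\end{proof}

\end{document}
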